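\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cs}{c_{\mathrm{s}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ind}{\mathrm{ind}}
\DeclareMathOperator{\Var}{Var}

\title{A Second-Moment Proof for Optimal Multitask\\ Linear Regression under Sparse Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
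Regression models for related data sources often agree in all but a few coefficients. Huang, Xu, Lee, Hassani, Bastani, and Dobriban showed that the minimax rate in this setting is attained by MOLAR, which thresholds each least squares estimate towards a weighted median. We give a short proof of their main theorem. It rests on one application of Chebyshev's inequality, in which the drift and the standard deviation of a weighted count share a factor that cancels. The resulting bound on the median holds for every level of contamination, so all coordinates are treated alike. The proof covers unequal sample sizes and variances, both thresholding rules, and both the $\ell_1$ and $\ell_2$ errors, under a weaker sample size condition than the original. It also applies to every threshold. We show by counterexamples that the printed theorem needs small corrections to its threshold and to the case of no heterogeneity.
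\end{abstract}

\section{Introduction}

When one regression is run on data from several hospitals, stores, or countries, most coefficients tend to agree while a few do not. Separate fits waste the agreement, and a pooled fit is biased by the exceptions. The \emph{sparse heterogeneity} model \cite{bastani,xu} describes this situation: each of $M$ parameters in $\RR^d$ differs from a common vector in at most $s$ unknown coordinates.

Huang et al.~\cite{molar} found the minimax rate for estimating the parameter of a single task. With $n$ observations per task and unit noise, the $p$-th power of the $\ell_p$ error has order $s/n^{p/2}+d/(Mn)^{p/2}$ for $p\in\{1,2\}$, up to logarithms. Their main theorem \cite[Theorem~1]{molar} is the upper bound for their estimator MOLAR. It allows unequal sample sizes and variances, and it is the statistical input to their results on contextual bandits.

The difficult part is the weighted median. Its inputs have different variances, and in any one coordinate an arbitrary share of them may be biased. The original proof singles out the coordinates where this share is small, bounds weighted quantiles there with high probability, and then accounts for the remaining events and coordinates. We show that a mean and a variance suffice.

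\subsection{Contributions}
\begin{itemize}
\item We prove a Chebyshev inequality for the weighted median with no restriction on the contaminated weight (Proposition~\ref{prop:median}). With one deterministic inequality for thresholding, it gives a risk bound for every threshold (Theorem~\ref{thm:main}), and hence the main theorem of \cite{molar} (Corollary~\ref{cor:rate}). The only result we import is the textbook bound on the singular values of a sub-Gaussian matrix.

\item The proof drops one of the two balance assumptions of \cite{molar}, weakens the other, and needs $\Omega(d)$ rather than $\Omega(d\ln d)$ observations per task.

\item The printed theorem needs three corrections. The threshold constant must be at least $\sqrt2$ rather than $1$. For very unequal variances, the threshold must use rescaled sample sizes. The case $s=0$ with fixed $d$ and growing $M$ must be excluded. Proposition~\ref{prop:counter} gives a counterexample for each.
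\end{itemize}

\subsection{Related Works}

\paragraph{Sparse Heterogeneity.}
Bastani \cite{bastani} studies two tasks, and Xu and Bastani \cite{xu} treat many tasks with a trimmed mean and the LASSO. A median followed by thresholding appears in \cite{shift} for discrete distributions and in \cite{molar} for regression. From these two papers we keep the coordinate-wise approach, the two properties \eqref{eq:shrink} of the shrinkage step, and the double counting of heterogeneous entries. We know of no earlier proof of the theorem other than the one in \cite{molar}. Li and Li \cite{li} analyze a different estimator, based on pairwise fusion. They bound the error summed over tasks, and obtain task-wise bounds when many tasks share their entire parameter.

\paragraph{Medians of Heteroscedastic Data.}
Reducing the tail of a median to that of a sum of indicators is classical. Medians of independent, non-identically distributed variables are studied in \cite{mizera,xia,devroye,louati}. Closest to our argument are Xia \cite{xia} and Louati \cite{louati}, who apply Hoeffding's inequality to this sum, without weights or contamination. Our estimate of its mean is a weighted version of Louati's, and Xia already notes that Hoeffding's inequality is loose when the indicators have small variance. What we add is the matching variance estimate for inverse-variance weights, and its use at all scales and contamination levels at once.

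\paragraph{Thresholding.}
The level $\sqrt{2\ln d}$, and the cost of order $e^{-\lambda^2/2}$ per null coordinate at threshold $\lambda$, are familiar from Donoho and Johnstone \cite{donoho}.

\subsection{Notation}
Let $[d]=\{1,\dots,d\}$, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Asymptotic statements concern sequences of problems whose smallest sample size $n_{\min}$ tends to infinity; $d$, $M$, and $s$ may vary along the sequence. We write $V=\widetilde O_P(a)$ if $V/a$ is bounded in probability after division by a polylogarithmic factor in the problem parameters. One more factor $\ln n_{\min}$ makes such a bound hold with probability tending to one, which is the convention of \cite{molar}.

\section{Multitask Linear Regression}

For each task $j\in[M]$ we observe $\vX^{(j)}\in\RR^{n_j\times d}$ and $Y^{(j)}=\vX^{(j)}\beta^{(j)}+\varepsilon^{(j)}$. We write $\vX$ for the collection of designs and reserve the index $m$ for the task being estimated.

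\begin{condition}[\textsc{Sparse heterogeneity}]\label{c:sparse}
Some $\beta^\star\in\RR^d$ differs from each $\beta^{(j)}$ in at most $s$ coordinates, where $s\in\{0,\dots,d\}$.
\end{condition}

\begin{condition}[\textsc{Gaussian noise}]\label{c:noise}
The vectors $\varepsilon^{(j)}\sim\cN(0,\sigma_j^2I_{n_j})$ are independent of each other and of $\vX$, with known $\sigma_j>0$.
\end{condition}

\begin{condition}[\textsc{Covariate distribution}]\label{c:design}
The rows $x$ of $\vX^{(j)}$ are independent and centered, have covariance $\Sigma^{(j)}\succeq\mu I_d$, and satisfy $\EE e^{\langle v,x\rangle}\le e^{L\|v\|_2^2/2}$ for all $v$. Here $L\ge\mu>0$ are constants.
\end{condition}

Define the weights $w_j=n_j/\sigma_j^2$, their sum $W$, and their maximum $w_{\max}$. Let $n_{[M]}=\sum_jn_j$.

\begin{condition}[\textsc{Sample sizes}]\label{c:size}
Each $n_j\ge C_0d$, where $C_0$ depends only on $L/\mu$ and is fixed in Appendix~\ref{app:cor}. Moreover, for a constant $\cs\ge1$,
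\begin{equation}\label{eq:balance}
W\sqrt{w_{\max}}\le \cs\sum_{j=1}^M w_j^{3/2}.
\end{equation}
\end{condition}

Conditions \ref{c:sparse}--\ref{c:design} are those of \cite{molar}. In place of Condition~\ref{c:size}, that paper assumes $n_j\ge cd\ln d$ for a large constant $c$, together with
\begin{equation}\label{eq:old}
w_{\max}\ln^2\Big(\frac ds\wedge\frac{W}{\min_jw_j}\Big)\le\cs W
\qquad\text{and}\qquad
\sqrt{w_{\max}}\sum_j\sqrt{w_j}\le\cs W .
\end{equation}
We do not need the first inequality. The second implies \eqref{eq:balance}, because $W^2\le\sum_jw_j^{1/2}\sum_jw_j^{3/2}$ by Cauchy--Schwarz.

\subsection{Algorithm Overview}

MOLAR \cite{molar} starts from the least squares estimates $\hb^{(j)}_{\ind}$. Let $v_k^{(j)}=[(\vX^{(j)\top}\vX^{(j)})^{-1}]_{k,k}$. (For a singular design use the pseudo-inverse; the choice plays no role.) In each coordinate $k$ it takes two steps.
\begin{enumerate}
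\item \emph{Weighted median.} Let $\hb^\star_k$ be any minimizer of $z\mapsto\sum_jw_j|z-\hb^{(j)}_{\ind,k}|$.
\item \emph{Shrinkage.} Given $\lambda\ge0$, put $\tau_k=\sigma_m(v_k^{(m)})^{1/2}$ and $D_k=\hb^{(m)}_{\ind,k}-\hb^\star_k$. Return
\[
\hb^{(m)}_k=\hb^\star_k+
\begin{cases}
D_k\one(|D_k|>\lambda\tau_k)&\text{(Option I, hard thresholding)},\\
\operatorname{sign}(D_k)(|D_k|-\lambda\tau_k)_+&\text{(Option II, soft thresholding)}.
\end{cases}
\]
\end{enumerate}
The threshold $\gamma_m$ of \cite{molar} is $\lambda\sigma_m$. We use only two properties, shared by both options:
\begin{equation}\label{eq:shrink}
|\hb^{(m)}_k-\hb^{(m)}_{\ind,k}|\le\lambda\tau_k,
\qquad\text{and}\qquad
\hb^{(m)}_k=\hb^\star_k\ \text{ if }\ |D_k|\le\lambda\tau_k .
\end{equation}

\subsection{Analysis of Estimation Error}

The weighted mean of independent centered variables with variances $1/w_j$ exceeds $t$ in absolute value with probability at most $1/(Wt^2)$. The weighted median obeys the same bound up to a constant, with one more term for contamination.

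\begin{proposition}[\textsc{Chebyshev inequality for the weighted median}]\label{prop:median}
Let $T$ be a weighted median of random variables $Z_1,\dots,Z_M$, with positive weights satisfying \eqref{eq:balance}. Let $\cB\subseteq[M]$ be any fixed set and $b=\sum_{j\in\cB}w_j/W$. Suppose that the $Z_j$ with $j\notin\cB$ are independent centered Gaussians with variances at most $1/w_j$; the others are arbitrary. Then, for every $u\ge w_{\max}^{-1/2}$,
\begin{equation}\label{eq:tail}
\PP(|T|\ge t)\le\frac{18\cs^2}{t^2}\Big(u^2b^2+\frac1W\Big),\qquad 0<t\le u.
\end{equation}
Consequently, for every $p\in[1,2]$ and $\ell\ge0$,
\begin{equation}\label{eq:moment}
\EE(|T|\wedge u)^p\le u^pe^{-\ell}+18\cs^2\,\ell\,\big(u^pb+W^{-p/2}\big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:median}. When $b\ge1/2$ the median can be arbitrarily bad, yet \eqref{eq:moment} remains true because the error is clipped at $u$. Thresholding performs this clipping at the noise level $u\asymp w_m^{-1/2}$ of task $m$. Since \eqref{eq:moment} is linear in $b$, it can then be summed over all coordinates.

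Call task $j$ \emph{regular} if $\vX^{(j)\top}\vX^{(j)}\succeq(\mu n_j/4)I_d$, and let $\rho$ be the fraction of $W$ carried by the irregular tasks. The next result is proved in Appendix~\ref{app:main}.

\begin{theorem}[\textsc{Risk bound for any threshold}]\label{thm:main}
Assume Conditions \ref{c:sparse} and \ref{c:noise} and inequality \eqref{eq:balance}. For either option, every $\lambda\ge0$, and every $p\in[1,2]$, whenever task $m$ is regular,
\[
\EE\big[\|\hb^{(m)}-\beta^{(m)}\|_p^p\,\big|\,\vX\big]
\le72\cs^2\Big(\frac4\mu\Big)^{p/2}(1+\lambda)^{2p+2}
\bigg(\frac{s+d\rho+de^{-\lambda^2/2}}{w_m^{p/2}}+\frac{d}{W^{p/2}}\bigg).
\]
\end{theorem}

Choosing the threshold gives the main theorem of \cite{molar}; see Appendix~\ref{app:cor}.

\begin{corollary}[\textsc{Optimal rate for task-wise parameters}]\label{cor:rate}
Assume Conditions \ref{c:sparse}--\ref{c:size} with $s\ge1$. Let $R\ge1$ satisfy $R=\Theta(W/w_m)$, and take $\lambda=c_1\sqrt{\ln(R\wedge d)}$ for a constant $c_1\ge\sqrt2$. For either option and every $p\in[1,2]$,
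\begin{equation}\label{eq:rate}
\|\hb^{(m)}-\beta^{(m)}\|_p^p
=\widetilde O_P\Bigg(\frac{s\sigma_m^p}{n_m^{p/2}}+\frac{d}{\big(\sum_jn_j/\sigma_j^2\big)^{p/2}}\Bigg).
\end{equation}
If all $\sigma_j=\Theta(\sigma)$, one may take $R=n_{[M]}/n_m$, and the rate is $s\sigma^p/n_m^{p/2}+d\sigma^p/n_{[M]}^{p/2}$.

For $s=0$, the bound \eqref{eq:rate} holds if $R\le d$, and also if $d\to\infty$ and $Me^{-n_{\min}/C_0}\to0$.
\end{corollary}

We need the last requirement, on $M$, only for $s=0$. It is implicit for all $s$ in \cite{molar}, whose analysis has a failure probability $O(Mde^{-cn_{\min}})$. Without such a bound, discrete covariates can make some designs singular, leaving the original algorithm undefined.

\begin{remark}[\textsc{Comparison with the original proof}]
The argument in \cite[Appendices B and C]{molar} bounds weighted population quantiles and transfers the bound to the median by Hoeffding's inequality. It then specializes to ``well-aligned'' coordinates with $b<1/5$, integrates the error over the failure events with a lemma on small-probability sets, and sums over coordinates with an exchange lemma.

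Hoeffding's inequality cannot give a failure probability below $\exp(-W^2/(2\sum_jw_j^2))$, however large $t$ is. This is why the first inequality in \eqref{eq:old} is needed there. The variance of the count keeps decreasing in $t$, so \eqref{eq:tail} can simply be integrated. The quantile bounds, the well-aligned set, and both auxiliary lemmas become unnecessary.
\end{remark}

\subsection{Lower Bounds}

The theorem printed in \cite{molar} takes $R=n_{[M]}/n_m$ for all variances, and allows any $c_1\ge1$ and $s\ge0$. Theorem~\ref{thm:main} applies to all these choices, but its term $de^{-\lambda^2/2}$ may then dominate. The following examples show that this reflects the behavior of the estimator itself. The proof is in Appendix~\ref{app:counter}.

\begin{proposition}[\textsc{Necessity of the corrections}]\label{prop:counter}
Let the covariates be $\cN(0,I_d)$ and $\lambda=c_1\sqrt{\ln((n_{[M]}/n_m)\wedge d)}$. Each sequence of problems below satisfies the assumptions of \cite{molar}, yet \eqref{eq:rate} fails for both options and both $p\in\{1,2\}$.
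\begin{enumerate}
\item[(a)] $1\le c_1<\sqrt2$, $s=1$, $M=d^2$, all $(n_j,\sigma_j)=(d^3,1)$, and $d\to\infty$.
\item[(b)] Any $c_1\ge1$, $s=1$, $M=d^2$, $(n_m,\sigma_m)=(d^5,d)$, all other $(n_j,\sigma_j)=(d^3,1)$, and $d\to\infty$.
\item[(c)] Any $c_1\ge1$, $s=0$, $d$ fixed, all $(n_j,\sigma_j)=(M,1)$, and $M\to\infty$.
\end{enumerate}
\end{proposition}

For completeness, we also derive the matching minimax bound of \cite{molar}. Appendix~\ref{app:lower} uses their two subproblems, with the standard Gaussian prior argument \cite[Chapter~5]{lehmann} in place of Fano's method.

\begin{theorem}[\textsc{Minimax lower bound} \cite{molar}]\label{thm:lower}
Assume Condition~\ref{c:noise}, with independent $\cN(0,\mu I_d)$ covariates. For every estimator $\widetilde\beta$ and $p\in[1,2]$,
\[
\sup\EE\|\widetilde\beta-\beta^{(m)}\|_p^p\ge\frac1{4\mu^{p/2}}\bigg(\frac{s}{w_m^{p/2}}+\frac d{W^{p/2}}\bigg),
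\]
where the supremum runs over all parameters satisfying Condition~\ref{c:sparse}.
\end{theorem}

\section{Conclusion}

The optimal rate of MOLAR follows from three facts. The weighted median satisfies a Chebyshev inequality at every scale, thresholding clips its error at the single-task noise level, and the heterogeneous weight fractions sum to at most $s$ over the coordinates. We have not optimized the logarithmic factors, and we have not revisited the bandit results of \cite{molar}.

\appendix

\section{Results on the Estimation Error}

\subsection{Proof of Proposition \ref{prop:median}}\label{app:median}

\begin{proof}
Fix $0<t\le u$. Put $x_j=1\wedge t\sqrt{w_j}$ and $\alpha=1\wedge t\sqrt{w_{\max}}$, so that
\[
\alpha\sqrt{w_j/w_{\max}}\le x_j\le\alpha\qquad\text{and}\qquad\alpha\ge t/u .
\]
Let $\pi_j=1-\Phi(t\sqrt{w_j})$, which bounds $\PP(Z_j\ge t)$ for $j\notin\cB$. Since $\Phi$ is increasing and concave on $[0,\infty)$ with $\Phi(1)>5/6$, we have $\pi_j\le1/2-x_j/3$. By Chebyshev's inequality, also $\pi_j\le1\wedge(w_jt^2)^{-1}=x_j^2/(w_jt^2)$. Using \eqref{eq:balance} and independence, the count $N=\sum_{j\notin\cB}(w_j/W)\one(Z_j\ge t)$ therefore satisfies
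\[
\EE N\le\sum_{j=1}^M\frac{w_j}W\pi_j\le\frac12-\frac{\alpha}{3\cs},
\qquad
\Var N\le\sum_{j=1}^M\frac{w_j^2}{W^2}\pi_j\le\frac{\alpha^2}{Wt^2}.
\]
At least half of the weight lies at or above any weighted median. Thus $T\ge t$ forces $b+N\ge1/2$, and so $b+N-\EE N\ge\alpha/(3\cs)$. Markov's inequality for the square gives
\[
\PP(T\ge t)\le\frac{9\cs^2}{\alpha^2}\,(b^2+\Var N)\le\frac{9\cs^2}{t^2}\Big(u^2b^2+\frac1W\Big).
\]
Applying this to $-Z_1,\dots,-Z_M$ as well proves \eqref{eq:tail}.

Write the right side of \eqref{eq:tail} as $(r/t)^2$. Then $\PP(|T|\ge t)\le1\wedge(r/t)^2\le(r/t)^p$. With $t_0=ue^{-\ell/p}$,
\[
\EE(|T|\wedge u)^p\le t_0^p+\int_{t_0}^upt^{p-1}(r/t)^p\,dt=u^pe^{-\ell}+\ell r^p .
\]
Finally $r^p\le18\cs^2(u^pb+W^{-p/2})$, because $p/2\le1$ and $b^p\le b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Condition on $\vX$. Multiply every weight by $\mu/4$. This leaves the estimator, $\rho$, and \eqref{eq:balance} unchanged, and accounts for the factor $(4/\mu)^{p/2}$. For each $k$, the estimates $\hb^{(j)}_{\ind,k}$ of the regular tasks are now independent Gaussians with means $\beta_k^{(j)}$ and variances $\sigma_j^2v_k^{(j)}\le1/w_j$. Hence Proposition~\ref{prop:median} applies to $T_k=\hb^\star_k-\beta^\star_k$, with
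\[
u=w_m^{-1/2},\qquad
\cB_k=\{j:\beta^{(j)}_k\ne\beta^\star_k\text{ or $j$ is irregular}\},\qquad
b_k=\sum_{j\in\cB_k}\frac{w_j}W .
\]
Write $\hb^{(m)}_{\ind,k}-\beta^{(m)}_k=\tau_kg_k$, where $g_k\sim\cN(0,1)$ and $\tau_k\le u$. Let $\Lambda=1+\lambda$ and $a=(\lambda-1/\Lambda)_+$. We claim that the error $\Delta_k=\hb^{(m)}_k-\beta_k^{(m)}$ always satisfies
\begin{equation}\label{eq:path}
|\Delta_k|^p\le u^p(|g_k|+\lambda)^p\,\one(m\in\cB_k\text{ or }|g_k|\ge a)+4\Lambda^{2p}(|T_k|\wedge u)^p .
\end{equation}
By \eqref{eq:shrink}, $|\Delta_k|\le\tau_k(|g_k|+\lambda)$, which settles the case where the indicator is one. Otherwise $D_k=\tau_kg_k-T_k$ and $|g_k|<\lambda-1/\Lambda$. If $|T_k|\le\tau_k/\Lambda$, then $|D_k|\le\lambda\tau_k$, so $|\Delta_k|=|T_k|=|T_k|\wedge u$. If $|T_k|>\tau_k/\Lambda$, then $|\Delta_k|\le2\lambda\tau_k\le2\Lambda^2(|T_k|\wedge u)$. This proves \eqref{eq:path}.

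Each term of \eqref{eq:path} involves only one of $g_k$ and $T_k$, so their dependence is irrelevant. Minkowski's inequality gives $\EE(|g_k|+\lambda)^p\le\Lambda^p$. Since $\phi(a+y)\le e^{-a^2/2}\phi(y)$ for $y\ge0$, and $\lambda^2-a^2\le2\lambda/\Lambda\le2$,
\[
\EE\big[(|g_k|+\lambda)^p\one(|g_k|\ge a)\big]\le e^{-a^2/2}\,\EE(|g_k|+2\lambda)^p\le11\Lambda^pe^{-\lambda^2/2}.
\]
Using \eqref{eq:moment} with $\ell=\lambda^2/2$ for the last term of \eqref{eq:path}, we obtain
\[
\EE|\Delta_k|^p\le36\cs^2\Lambda^{2p+2}\Big[u^p\big(\one(m\in\cB_k)+b_k+e^{-\lambda^2/2}\big)+W^{-p/2}\Big].
\]
A regular task belongs to at most $s$ of the sets $\cB_k$. Therefore $\sum_k\one(m\in\cB_k)\le s$ and $\sum_kb_k\le s+d\rho$, and summing over $k$ proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{app:cor}

We use the following result \cite[Theorem~4.6.1]{vershynin}. Let an $n\times d$ matrix have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. For every $t\ge0$, with probability at least $1-2e^{-t^2}$, all its singular values $\varsigma$ satisfy
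\begin{equation}\label{eq:sv}
|\varsigma-\sqrt n|\le\kappa(\sqrt d+t),
\end{equation}
where $\kappa$ is an absolute constant times $K^2$.

\begin{proof}
Apply \eqref{eq:sv} to $\vX^{(j)}(\Sigma^{(j)})^{-1/2}$, for which $K^2=O(L/\mu)$. Take $t=\sqrt{n_j}/(4\kappa)$ and $C_0=32\kappa^2$. The right side of \eqref{eq:sv} is then at most $\sqrt{n_j}/2$, so
\[
\PP(j\text{ is irregular})\le2e^{-2n_j/C_0}\le e^{-n_j/C_0}\le e^{-d}.
\]
Thus task $m$ is regular with probability tending to one, and $\EE[d\rho]\le1$. Next, $c_1\ge\sqrt2$ gives
\[
de^{-\lambda^2/2}\le\frac d{R\wedge d}\le1+dR^{-p/2}.
\]
Theorem~\ref{thm:main} and Markov's inequality now yield
\[
\|\hb^{(m)}-\beta^{(m)}\|_p^p=\widetilde O_P\big(w_m^{-p/2}(s+1+dR^{-p/2})\big).
\]
This is \eqref{eq:rate} if $s\ge1$ or $R\le d$.

It remains to consider $s=0$ with $R>d\to\infty$ and $Me^{-n_{\min}/C_0}\to0$. With probability tending to one, all tasks are regular, and then every $\cB_k$ is empty. Given such designs, $\PP(\max_k|g_k|\ge a)\le de^{-a^2/2}/a\le e/a\to0$. Hence, with probability tending to one, the first term of \eqref{eq:path} vanishes for all $k$. By \eqref{eq:moment} with $b=0$ and $\ell=\ln R$, the second terms sum to $\widetilde O_P(dW^{-p/2})$.
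\end{proof}

\section{Results on Lower Bounds}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\begin{proof}
Take all $\beta^{(j)}=0$. In each example the weights are equal, so \eqref{eq:old} holds with $\cs=1$. Also $n_j/d^2\to\infty$ for all $j$, and $\lambda=O(\sqrt d)$.

Put $A=(\vX^{(m)\top}\vX^{(m)}/n_m)^{-1/2}$. Then $\sqrt{w_m}\,\hb^{(m)}_{\ind}=Az$ with $z\sim\cN(0,I_d)$, and $\sqrt{w_m}\,\tau_k\le\|A\|_{\rm op}$. The first property in \eqref{eq:shrink} gives, for every $k$,
\[
\sqrt{w_m}\,|\hb^{(m)}_k|\ge|z_k|-\lambda-\|A-I_d\|_{\rm op}(\|z\|_2+\lambda).
\]
By \eqref{eq:sv}, the last term is $O_P(d/\sqrt{n_m})=o_P(1)$. So, with probability tending to one,
\[
w_m^{p/2}\|\hb^{(m)}-\beta^{(m)}\|_p^p\ge Q:=\#\{k:|z_k|\ge\lambda+2\}.
\]
The count $Q$ is binomial with mean $2d(1-\Phi(\lambda+2))$.

In (a), this mean is $d^{1-c_1^2/2-o(1)}$. In (b), $n_{[M]}/n_m\le2$, so $\lambda$ is bounded and the mean is $\Theta(d)$. In both cases $Q\ge\EE Q/2$ with probability tending to one, whereas \eqref{eq:rate} would bound $Q$ by a power of $\ln d$. In (c), $\lambda$ is eventually constant, so $\PP(Q\ge1)$ is a positive constant, whereas \eqref{eq:rate} would give $Q=\widetilde O_P(M^{-p/2})=o_P(1)$.
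\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $(S,J)$ be either $([d],[M])$ or $([s],\{m\})$. Draw $\theta$ with independent $\cN(0,\nu^2)$ entries on $S$ and zeros elsewhere. Set $\beta^{(j)}=\theta$ for $j\in J$ and $\beta^{(j)}=0$ otherwise. Condition~\ref{c:sparse} holds, with $\beta^\star=\theta$ in the first case and $\beta^\star=0$ in the second.

Let $\vX_S^{(j)}$ consist of the columns of $\vX^{(j)}$ indexed by $S$. The posterior of $\theta_S$ is Gaussian with precision matrix
\[
P=\nu^{-2}I+\sum_{j\in J}\sigma_j^{-2}\,\vX_S^{(j)\top}\vX_S^{(j)} .
\]
Hence $\theta_k$ has posterior variance $[P^{-1}]_{k,k}\ge1/P_{k,k}$. By symmetry and convexity, the posterior mean minimizes the posterior $p$-th power loss. A standard normal $g$ has $\EE|g|^p\ge(\EE|g|)^p\ge1/2$. By Jensen's inequality, the Bayes risk is therefore at least
\[
\frac12\sum_{k\in S}\EE\big[P_{k,k}^{-p/2}\big]\ge\frac{|S|}2\Big(\nu^{-2}+\mu\sum_{j\in J}w_j\Big)^{-p/2}.
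\]
Let $\nu\to\infty$ and average the bounds from the two choices of $(S,J)$.
\end{proof}

\end{document}
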